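# Incremental Truncated LSTD Can Diverge On-Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank approximation is an attractive way to bring the cost of least-squares temporal difference learning (LSTD) close to that of temporal difference (TD) learning. The t-LSTD(λ) algorithm of Gehring, Pan and White maintains a rank-$r$ incremental singular value decomposition (SVD) of the LSTD matrix, and its convergence was left open. We show that it can diverge on-policy, whatever the spectrum of that matrix. Take any finite ergodic Markov reward process with $d\ge 6r$ features, an invertible LSTD matrix and a nonzero solution. Fix any discount in $(0,1)$, and either any $\lambda<1$ and any mini-batch size, or $\lambda=1$ and mini-batch size one. We construct a second ergodic process with the same LSTD system, on which the t-LSTD weights grow linearly in time along every sample path from a designated start state. The divergence survives all sufficiently small perturbations of the features and rewards. We also identify the possible limits of the low-rank matrix. For bounded updates with a convergent average, it approaches the set of sums of at most $r$ terms of an SVD of the limit. In our construction the sum is empty.

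## 1 Introduction

On-policy value estimation with linear features has two standard solutions. TD learning [Sutton, 1988] uses $O(d)$ storage for $d$ features. LSTD [Bradtke and Barto, 1996; Boyan, 1999] makes better use of samples, but stores a $d\times d$ matrix. Both converge on finite ergodic processes with linearly independent features, given suitable step-sizes for TD [Tsitsiklis and Van Roy, 1997]. The familiar examples of divergence for linear TD need off-policy sampling [Baird, 1995].

Between these extremes, Gehring et al. [2016] proposed t-LSTD(λ). It keeps a rank-$r$ approximation of the LSTD matrix in $O(dr)$ storage, using the incremental SVD of Brand [2006]. They proved a bias-variance bound for the solution obtained by truncating the sample matrix *once*. The algorithm truncates repeatedly, and they posed its convergence as an open question. Accelerated gradient TD [Pan et al., 2017] uses the same incremental SVD as a preconditioner, but its expected update is analyzed with the exact truncated SVD held fixed.

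The closest negative results concern principal components analysis. Arora et al. [2012; 2013] showed that incremental PCA can settle on the wrong eigenvector when the samples lie along orthogonal axes. Desai et al. [2015] exhibited adversarially ordered data on which the incremental SVD performs poorly. These examples exploit the fact that small updates orthogonal to the retained subspace are discarded, and we borrow that idea. Their updates, however, are positive semi-definite, so the retained eigenvalues never decrease. To our knowledge, no earlier work shows that t-LSTD can diverge.

In this work, we answer the open question in the negative. The new ingredient is that LSTD updates can *erode* a stored singular value, so that the stored directions overwrite one another forever. For $d\ge 6r$, $\gamma\in(0,1)$, and either $\lambda<1$ or mini-batch size one, this has three consequences.

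- First, every invertible system $Aw=b$ with $b\neq0$ that arises from a finite ergodic process also arises from one on which t-LSTD diverges from a designated start state. No spectral gap, decay rate or Picard condition on this system can therefore extend the bound of Gehring et al. to the incremental algorithm.
- Second, the failure holds on an open set of features and rewards, so it does not depend on exact orthogonality.
- Third, the information is lost when it is stored. No rule for computing weights from the stored matrix and vector is consistent on all these processes.

We then show that the low-rank matrix always approaches the set of partial sums of an SVD of $A$. Under the same restrictions, every partial sum with at most $r$ terms occurs when $A$ is symmetric. Our processes are nearly periodic and use designed features. The results are worst-case statements, and they do not assert divergence for independent samples or for tile coding.

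## 2 Problem formulation

A *process* consists of a finite Markov chain $s_0,s_1,\dots$ with a given start state, features $x(s)\in\mathbb R^d$ and rewards $R(s,s')$. It is *ergodic* if the chain is irreducible and aperiodic. Write $x_t=x(s_t)$ and $R_{t+1}=R(s_t,s_{t+1})$. For discount $\gamma$ and trace parameter $\lambda$, define

$$z_t=\gamma\lambda z_{t-1}+x_t,\qquad z_{-1}=0,\qquad M_t=z_t(x_t-\gamma x_{t+1})^\top,$$

$$A_t=\frac1t\sum_{i<t}M_i,\qquad b_t=\frac1t\sum_{i<t}z_iR_{i+1}.$$

For an ergodic process, $(A_t,b_t)$ converges almost surely to a pair $(A,b)$, which we call its *system*. When $A$ is invertible, the LSTD solution is $w^*=A^{-1}b$.

Let $T_r(Y)$ be a best approximation to $Y$ of rank at most $r$ in Frobenius norm, with ties broken arbitrarily. A *schedule* is a set of truncation times that contains at least one of any $k$ consecutive positive times. Starting from $S_0=0$, t-LSTD computes

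$$S_{t+1}=\begin{cases}T_r(S_t+M_t)&\text{if $t+1$ is a truncation time,}\\ S_t+M_t&\text{otherwise.}\end{cases}\tag{1}$$

Its matrix estimate is $\hat A_t=S_t/t$. At truncation times its weights are $w_t=\hat A_t^\dagger b_t$, where $\dagger$ denotes the pseudo-inverse.

Because $T_r$ is positively homogeneous, (1) is the running-average update of Gehring et al. [2016, Section 4] in exact arithmetic. It includes their mini-batches of size $k$. With $k=2r$, it also includes their variant that lets the factors grow to $2r$ columns. Unmarked norms are Euclidean or spectral.

## 3 Divergence of incremental low-rank LSTD(λ)

To see how divergence can happen, let $\gamma=0.8$, $\lambda=1$, $d=2$ and $r=k=1$. Consider a deterministic cycle of six states with features

$$5e_1,\quad -3e_1,\quad -0.8e_1,\quad 5e_2,\quad -3e_2,\quad -0.8e_2.$$

The reward is $1$ on leaving the first or fourth state, and $0$ otherwise. The traces are $5e_1,e_1,0,5e_2,e_2,0$. The first three updates are $37e_1e_1^\top$, $-2.36e_1e_1^\top$ and $0$, and the next three are the same with $e_2$.

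Each axis therefore enters with value $37$, falls to $34.64$, and is overwritten by the other axis. The vector $tb_t$ keeps growing in the meantime. After $n$ cycles, $w_t=(0,\,nw_2^*)$, where $w^*=\frac{5}{34.64}(1,1)$.

This example is periodic, has a flat spectrum, and uses exactly orthogonal features. Our main result shows that none of these properties is needed.

**Assumption 1:** $\gamma\in(0,1)$, $\lambda\in[0,1]$, $r,k\ge1$ and $d\ge6r$. If $\lambda=1$, then $k=1$.

**Assumption 2:** $(A,b)$ is the system of some finite ergodic process with these values of $\gamma$, $\lambda$ and $d$. The matrix $A$ is invertible and $b\ne0$.

**Theorem 1** (Divergence with a prescribed system). *Under Assumptions 1 and 2, there is a finite ergodic process with system $(A,b)$ and value function exactly $x(s)^\top w^*$ that has the following properties.*

*(i) There are $C,\kappa>0$ such that, for every schedule and every sample path from the start state,*

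$$\|S_t\|\le C\quad\text{for all }t,\qquad \|w_t\|\ge\kappa t\quad\text{for all sufficiently large truncation times }t.$$

*(ii) There is $\eta>0$ such that (i) remains true when every feature vector and every reward is changed by at most $\eta$.*

Thus $\hat A_t\to0$ and the mean squared value error grows quadratically. On the same data, LSTD returns $w^*$ exactly after finitely many steps, and TD converges with the usual decreasing step-sizes.

The proof is in Appendix A. The key step is to store rank-one matrices whose left and right singular vectors differ slightly. A positive semi-definite update along the difference of these vectors *lowers* the top singular value, and a fresh copy in an orthogonal plane then displaces the weakened one. This lets us move the retained subspace without increasing $\|S_t\|$. We supply the bulk of $A$ in small pieces, each arriving while the retained subspace is orthogonal to it. Finally, moving through three mutually orthogonal subspaces erases every perturbation to first order, which gives (ii).

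**Remark 1:** Every symmetric positive definite $A$, with any $b\ne0$, satisfies Assumption 2. To see this, draw states independently with mean-zero features of covariance $A$, and use rewards $(x(s)-\gamma x(s'))^\top A^{-1}b$. The ratio $\sigma_{r+1}(A)/\sigma_r(A)$ can therefore be arbitrarily small, and the discrete Picard condition of Gehring et al. can hold with any exponent. Their theorem concerns $T_r(A_t)$ and is not contradicted.

**Remark 2:** The implementation of Gehring et al. does not invert singular values below $0.01$ times the largest. In our construction the $r$ retained values are within a factor of five of each other after an initial period, so this safeguard has no effect.

One might hope to rescue the algorithm by regularizing the final solve. The next result rules this out.

**Corollary 1** (No consistent solver). *Under Assumption 1, fix a schedule, and let $(A,b)$ and $(A',b)$ satisfy Assumption 2 with different solutions. Their processes in Theorem 1 can be chosen so that no function of $(t,S_t,b_t)$ converges almost surely to the correct solution on both.*

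Gehring et al. also suggest a constant averaging weight $\beta$ for tracking. This replaces the running averages, starting from zero, by

$$\hat A_{t+1}=(1-\beta)\hat A_t+\beta M_t,\qquad b_{t+1}=(1-\beta)b_t+\beta z_tR_{t+1},$$

with $\hat A_{t+1}$ truncated on the schedule. Averaging over a longer window then makes the lower bound on the weights larger.

**Corollary 2** (Constant averaging weight). *On the process of Theorem 1 there is $\kappa'>0$ such that, for all sufficiently small $\beta$, every sample path from the start state has $\|w_t\|\ge\kappa'/\beta$ at every truncation time $t\ge1/\beta$.*

## 4 Characterizing the limit of the low-rank approximation

We have shown that $\hat A_t$ can converge to zero. We now ask which other limits are possible. Call $B$ a *partial sum* of $A$ if $B=\sum_{i\in I}\sigma_iu_iv_i^\top$ for some SVD of $A$ and some index set $I$, possibly empty. Let $\mathcal P_r(A)$ be the set of partial sums of rank at most $r$.

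**Theorem 2** (Possible limits). *Let $M_t$ be any bounded sequence of $d\times d$ matrices with $\frac1t\sum_{i<t}M_i\to A$. For any $r$, $k$ and schedule, the recursion (1) satisfies $\operatorname{dist}(\hat A_t,\mathcal P_r(A))\to0$. If the nonzero singular values of $A$ are distinct, then $\hat A_t$ converges to one element of $\mathcal P_r(A)$.*

The proof is in Appendix B. We rescale time and obtain the tangent-space equation of dynamical low-rank approximation [Koch and Lubich, 2007]. The key step is that this equation holds at almost every time, even when the rank drops. A Lyapunov argument of the kind used in stochastic approximation [Benaïm, 1999] then applies. For symmetric matrices, the list of limits cannot be shortened.

**Corollary 3** (Every partial sum occurs). *Under Assumption 1, let $A$ be symmetric positive definite and let $B\in\mathcal P_r(A)$. There is a finite ergodic process with matrix $A$ on which $\hat A_t\to B$ almost surely from the start state.*

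**Remark 3:** Suppose that $A$ is invertible with distinct singular values, and that we invert only singular values of $\hat A_t$ above a fixed threshold in $(0,\sigma_d(A))$. By Theorem 2, the weights then converge almost surely to $\sum_{i\in I}v_iv_i^\top w^*$ for some $I$. The limiting error is at most $\|w^*\|$, the error of the zero vector. Under Assumptions 1 and 2, Theorem 1 shows that this bound is attained.

## 5 Discussion and conclusion

This paper showed that t-LSTD can diverge on-policy, on an open set of features and rewards, for every system satisfying Assumptions 1 and 2. A convergence guarantee for its weights must therefore use more than ergodicity and the pair $(A,b)$. It could restrict the order of the samples or the initialization, or require mini-batches that are long relative to the mixing time.

The construction has limits. Its number of states depends on $(A,b)$ and on $\gamma,\lambda,r,k$, and the chain mixes slowly. If $d\le r$, nothing is truncated and t-LSTD equals LSTD; Theorem 1 does not cover $r<d<6r$. It also does not cover methods that change the update itself, such as shrinking the retained singular values [Ghashami et al., 2016].

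Finally, accelerated gradient TD keeps an additional weight vector, and we do not claim that it diverges. Theorem 1 does show that its incremental SVD need not approach the truncated SVD used in its analysis.

## A Proof of Theorem 1

### A.1 Prescribing the traces

Put $c=1+\gamma^2\lambda$. Substituting $x_t=z_t-\gamma\lambda z_{t-1}$ gives

$$M_t=z_t\,(cz_t-\gamma\lambda z_{t-1}-\gamma z_{t+1})^\top.\tag{2}$$

A *burst* is a finite list of trace vectors $(g_1,\dots,g_n)$. It is played after a zero trace and is followed by $k$ zero traces. Thus a truncation occurs after its last update and before the next burst. Its *total*, the sum of its updates, is

$$c\sum_i g_ig_i^\top-\gamma\sum_i g_ig_{i+1}^\top-\gamma\lambda\sum_i g_{i+1}g_i^\top .$$

For $\lambda=1$, every total is symmetric.

Any concatenation of bursts, written with its zeros as $\zeta_0,\dots,\zeta_{L-1}$, is realized by an ergodic process on states $0,\dots,L$. The chain starts at $0$ and moves from $j$ to $j+1$ for $j<L-1$. From $L-1$ it moves to $0$ or $L$ with equal probability, and from $L$ it moves to $0$. The return times to $0$ are $L$ and $L+1$, so the chain is aperiodic. Set

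$$x(j)=\zeta_j-\gamma\lambda\zeta_{j-1}\quad(0\le j<L,\ \zeta_{-1}=0),\qquad x(L)=0.$$

The trace is then $\zeta_j$ in state $j<L$, and zero in state $L$. Every *pass* from $0$ back to $0$ has the same sum of updates. The LSTD matrix is this sum divided by $L+\frac12$.

### A.2 Insertion and erosion in a plane

**Lemma 1.** *There are a rank-one $2\times2$ matrix $N$ of norm $\rho>0$, a burst $(g_1,g_2)$ in $\mathbb R^2$ with updates $M',M''$, and one-vector bursts with updates $E_1,\dots,E_r$, such that the following hold.*

*(a) The norms $\|E_i\|$ are distinct and lie in $[\rho/4,\rho/2]$. The numbers $m_i=\sigma_1(N+E_i)$ are distinct and lie in $(\rho/2,\rho)$. Moreover, $\sigma_2(N+E_i)<\rho/2$.*

*(b) If $\lambda<1$, then $\max_i m_i<\|M'\|\le2\rho$, $\;T_1(M'+M'')=N$, and $\sigma_2(M'+M'')<\rho/4$.*

*(c) If $\lambda=1$, then $\|M'\|<\rho/4$ and $M''=N$.*

*Proof.* Write a real $2\times2$ matrix $Y$ as a scaled rotation plus a scaled reflection. This shows that its singular values are

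$$\tfrac12\left|\sqrt{(Y_{11}+Y_{22})^2+(Y_{12}-Y_{21})^2}\pm\sqrt{(Y_{11}-Y_{22})^2+(Y_{12}+Y_{21})^2}\right|.\tag{3}$$

If they are distinct and the trace is positive, the angle $\theta$ between the top left and right singular vectors is the angle of the rotation. Hence $\tan\theta=|Y_{12}-Y_{21}|/(Y_{11}+Y_{22})$.

Let $h>0$ be small. For $\lambda<1$, take $g_1=e_1$ and $g_2=h^2e_1+he_2$. By (2),

$$M'=\begin{pmatrix}c-\gamma h^2&-\gamma h\\0&0\end{pmatrix},\qquad M'+M''=\begin{pmatrix}c-\gamma(1+\lambda)h^2+ch^4&-\gamma h+ch^3\\-\gamma\lambda h+ch^3&ch^2\end{pmatrix}.$$

Set $N=T_1(M'+M'')$. Formula (3) gives $\sigma_2(M'+M'')=O(h^2)$ and

$$\rho=c-\gamma(1+\lambda)h^2+\frac{\gamma^2(1+\lambda^2)}{2c}h^2+O(h^4),\qquad \|M'\|=c-\gamma h^2+\frac{\gamma^2}{2c}h^2+O(h^4).$$

Since $\gamma\lambda\ge\gamma^2\lambda^2/(2c)$, we have $\|M'\|\ge\rho-O(h^4)$. The angle of $N$ is $\theta=\gamma(1-\lambda)h/c+O(h^3)$.

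For $\lambda=1$, take $g_1=he_2$ and $g_2=e_1$. Then $\|M'\|=O(h)$. Set $N=M''=e_1(ce_1-\gamma he_2)^\top$, whose angle is $\theta=\arctan(\gamma h/c)$.

In both cases, $\rho\to c$ as $h\to0$, and $\theta$ is of exact order $h$. Write $N=\rho pq^\top$ with unit vectors $p,q$, and let $f=(p-q)/\|p-q\|$. Choose distinct $\alpha_1,\dots,\alpha_r\in[\frac14,\frac12]$. The burst $(\sqrt{\alpha_i\rho/c}\,f)$ has update $E_i=\alpha_i\rho ff^\top$.

In the orthonormal basis formed from $p+q$ and $p-q$, we have $p=(\cos\frac\theta2,\sin\frac\theta2)$ and $q=(\cos\frac\theta2,-\sin\frac\theta2)$. By (3), the singular values of $N+\alpha\rho ff^\top$ are

$$\frac\rho2\left(\sqrt{1+2\alpha\cos\theta+\alpha^2}\pm(1-\alpha)\right).$$

The larger one is strictly decreasing in $\alpha$, and equals

$$\rho\left(1-\frac{\alpha\theta^2}{4(1+\alpha)}+O(\theta^4)\right).$$

The smaller one is less than $\alpha\rho$. Thus each $m_i$ lies below $\rho$ by an amount of exact order $h^2$. All the claims follow for sufficiently small $h$. ∎

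### A.3 Moving the retained subspace

A *frame* $F$ is a list of $2r$ orthonormal vectors in $\mathbb R^d$, grouped in pairs. Each pair identifies a plane with $\mathbb R^2$. Let $N_F$ be the sum of the copies of $N$ in these $r$ planes.

For orthogonal frames $F$ and $F'$, the *transfer* $F\to F'$ has two stages. First, for $i=1,\dots,r$, it plays the burst with update $E_i$ in the $i$th plane of $F$. Then it plays $(g_1,g_2)$ in each plane of $F'$ in turn.

**Lemma 2.** *For every schedule, the transfer $F\to F'$ takes $N_F$ to $N_{F'}$. Each truncation acts on a matrix with $\sigma_r>\sigma_{r+1}$ and retains values in $(\rho/2,2\rho]$. The transfer also takes $0$ to $N_{F'}$. In that case each truncation acts on a matrix that has $\sigma_r>\sigma_{r+1}$ or rank less than $r$.*

*Proof.* All the matrices are block diagonal, with one block for each plane. Starting from $N_F$, the $i$th burst changes one block to $N+E_i$. By Lemma 1(a), truncation keeps $m_i$ and drops the second singular value of this block. Starting from $0$, the first stage instead stores $E_1,\dots,E_r$. In either case it leaves $r$ distinct singular values in $[\rho/4,\rho)$, which we call *old*.

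Each burst of the second stage removes the smallest remaining old value and creates a block $N$. There are three cases.

- Suppose $\lambda<1$ and a truncation falls between $M'$ and $M''$. Since $\|M'\|$ exceeds every old value, that truncation keeps $M'$ and drops the smallest old value. The next truncation drops $\sigma_2(M'+M'')$.
- Suppose $\lambda<1$ and no truncation falls between them. The next truncation drops both of these values at once.
- Suppose $\lambda=1$, so $k=1$. Then $M'$ is dropped, and $M''=N$ displaces the smallest old value.

Every comparison is strict. After $r$ bursts, only the $r$ new blocks remain. ∎

The map $T_r$ is smooth near any matrix $Y$ with $\sigma_r>\sigma_{r+1}$, since $T_r(Y)$ is $Y$ times an isolated spectral projector of $Y^\top Y$. It is also continuous at matrices of rank at most $r$, for any tie-breaking.

**Lemma 3.** *Let $F_0,F_1,F_2$ be mutually orthogonal frames, and fix a schedule. Let $\Psi$ map an initial $d\times d$ matrix to the result of the transfers $F_1\to F_2\to F_0$. Then $\Psi$ is smooth near $N_{F_1}$, and its derivative there is zero.*

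*Proof.* Smoothness follows from Lemma 2. Decompose $\mathbb R^d$ into the $3r$ planes and their common orthogonal complement. Let $W$ be the sum of at most two of these pieces, with orthogonal projector $P_W$. Consider a small perturbation $E$ of $N_{F_1}$ with $E=P_WEP_W$.

The perturbed and unperturbed matrices are block diagonal for $W\oplus W^\perp$. Because all the gaps are strict, each truncation retains the same number of singular values from each block in both runs. The two runs therefore differ only in the $W$ block.

The subspace $W$ is orthogonal to at least one of the three frames. For each frame, some truncation retains only singular vectors in that frame. For $F_1$ it is the first truncation. For $F_2$ and $F_0$ it is the last truncation of the transfer into that frame. At such a truncation the whole $W$ block is erased, and the two runs agree from then on.

Hence $\Psi(N_{F_1}+E)=\Psi(N_{F_1})$. Perturbations of this form span all $d\times d$ matrices, so the derivative is zero. ∎

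### A.4 Decomposing the system into planar bursts

**Lemma 4.** *Under Assumption 2, there are finitely many bursts, each contained in a plane, whose totals generate a convex cone with $A$ in its interior. For $\lambda=1$, the interior is taken within the symmetric matrices. The conclusion persists under small changes to the bursts.*

*Proof.* Define

$$\varphi(\omega)=c-\gamma(1+\lambda)\cos\omega\ \ge\ (1-\gamma)(1-\gamma\lambda)>0,\qquad \tau(\omega)=\frac{\gamma(1-\lambda)\sin\omega}{\varphi(\omega)}.$$

Let $z_t$ be the stationary trace of the process in Assumption 2. By (2),

$$A=c\,\mathbb E z_0z_0^\top-\gamma\,\mathbb E z_0z_1^\top-\gamma\lambda\,\mathbb E z_1z_0^\top.$$

For nonzero $v\in\mathbb C^d$, let $\nu$ be the spectral measure of $y_t=v^\top z_t$, so that $\mathbb E[\bar y_0y_n]=\int e^{in\omega}d\nu(\omega)$. Then

$$\bar v^\top Av=\int\varphi(\omega)\,(1-i\tau(\omega))\,d\nu(\omega).\tag{4}$$

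The measure $\nu$ is nonzero. Otherwise $v^\top z_0=0$ almost surely, which gives $v^\top A=0$. The centered covariances of $y_t$ decay geometrically, because the chain is finite and ergodic. So $\nu$ has no atom except possibly at $0$.

Let $\mathcal C$ be the convex cone generated by the totals of all planar bursts. One-vector bursts show that $\mathcal C$ contains every positive semi-definite matrix. If $\lambda=1$, then $A$ is symmetric, and it is positive definite by (4). It is therefore interior to $\mathcal C$.

Suppose $\lambda<1$, and let $\tau_*=\max|\tau|>0$. This maximum is attained at finitely many points, none of them $0$. By (4), $A$ belongs to the open set

$$\mathcal K=\{B\in\mathbb R^{d\times d}:\ |\operatorname{Im}\bar v^\top Bv|<\tau_*\operatorname{Re}\bar v^\top Bv\ \text{ for all nonzero }v\in\mathbb C^d\}.$$

Take $B\in\mathcal K$. Its symmetric part is positive definite. Reduce this part to the identity by a congruence, and put the skew part in real normal form. This gives

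$$B=\sum_jZ_j(I+\tau_jJ)Z_j^\top,\qquad Z_j\in\mathbb R^{d\times2},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$

with one further positive semi-definite term if $d$ is odd. Testing on the complex eigenvectors of each block gives $|\tau_j|<\tau_*$.

If $\tau_j=0$, the $j$th term belongs to $\mathcal C$. Otherwise, choose $\omega\notin\pi\mathbb Z$ with $\tau(\omega)=\tau_j$. Consider the planar burst $g_\ell=Z_j(\cos\ell\omega,\sin\ell\omega)^\top$ for $\ell=1,\dots,n$. Its total, divided by $n$, converges to

$$\tfrac12\varphi(\omega)\,Z_j(I+\tau_jJ)Z_j^\top.$$

Thus $\mathcal K$ lies in the closure of $\mathcal C$. A convex set in finite dimensions has the same interior as its closure, so $A$ is interior to $\mathcal C$.

In either case, choose a small simplex in $\mathcal C$ with $A$ in its interior. Its vertices are nonnegative combinations of finitely many totals. Small changes to these totals keep $A$ in the interior of the simplex. ∎

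### A.5 The process and its divergence

Call a frame *generic* if, in each of its planes, the top left singular vectors of $N$, $M'$ and all $N+E_i$ are not orthogonal to $b$. A uniformly random frame in a subspace not orthogonal to $b$ is generic with probability one.

Since $d\ge6r$, we can choose mutually orthogonal generic frames $F_0,F_1,F_2$ with $b\notin\operatorname{span}F_0$. Take the bursts of Lemma 4, with totals $\Gamma_1,\dots,\Gamma_m$ and planes $\Pi_1,\dots,\Pi_m$. Since $2r+2<d$, we can rotate these bursts slightly so that $b\notin\operatorname{span}F_0+\Pi_j$ for every $j$. The orthogonal complement of $\operatorname{span}F_0+\Pi_j$ has dimension at least $4r-2\ge2r$, and is not orthogonal to $b$. Choose a generic frame $F'_j$ in it.

One pass consists of the following.

1. Play the transfers $F_0\to F_1\to F_2\to F_0$.
2. For $j=1,\dots,m$, play $F_0\to F'_j$. Then play $n$ copies of the $j$th burst, scaled by $\sqrt{a_j/n}$. Then play $F'_j\to F_0$.

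Let $\Gamma_0$ be the sum of the updates in all the transfers. It does not depend on the $a_j$ or on $n$. By Lemma 4, for sufficiently large $\mu$ there are $a_j\ge0$ with

$$\mu A-\Gamma_0=\sum_ja_j\Gamma_j.$$

The updates in one pass then sum to $\mu A$.

Choose $n$ so large that the norms of the updates in any one scaled copy sum to less than $\rho/4$. These updates act in $\Pi_j$, which is orthogonal to $F'_j$. Every truncation therefore discards them, with a strict gap, and returns $N_{F'_j}$.

Realize this pass as in Section A.1, and multiply all features by $\sqrt{(L+\frac12)/\mu}$. The LSTD matrix is now exactly $A$. The scaling multiplies every $S_t$ by one positive constant, which we absorb into $N$ and $\rho$. Define

$$R(s,s')=(x(s)-\gamma x(s'))^\top w^*.$$

Then $x(s)^\top w^*$ solves the Bellman equation, and $z_tR_{t+1}=M_tw^*$. The system is therefore $(A,b)$.

*Proof of (i).* By Lemma 2, $S_t$ is bounded. At truncation times after the first transfer, it takes only finitely many values. Each has $S_t^\top b\ne0$, because the frames are generic.

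Let $n_t\ge t/(L+1)-1$ be the number of completed passes. On every path,

$$tb_t=n_t(L+\tfrac12)\,b+O(1).\tag{5}$$

For any nonzero matrix $S$ and any vector $v$, the SVD gives

$$\|S^\dagger v\|\ge\|S^\top v\|/\|S\|^2.\tag{6}$$

Since $w_t=S_t^\dagger(tb_t)$, part (i) follows. ∎

### A.6 Stability under perturbation

**Lemma 5.** *For every $\delta>0$ there is $\eta_0>0$ with the following property. If each update of the constructed process is changed by at most $\eta_0$, then $S_t$ stays within $\delta$ of the unperturbed run with the same path and schedule, for all $t$.*

*Proof.* Cut the run at the end of the first transfer of each pass. The unperturbed matrix at every cut is $N_{F_1}$. Between consecutive cuts there are only finitely many possible paths and truncation patterns.

For each of them, all truncations have strict gaps. So, near the unperturbed values, the matrix at the next cut is a smooth function of the matrix $S$ at the current cut and of the updates. By Lemma 3 and the chain rule, its derivative with respect to $S$ vanishes at the unperturbed values.

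Hence there is a constant $K$ such that, for all sufficiently small $\varepsilon$ and $\eta_0$,

$$\|S-N_{F_1}\|\le\varepsilon\quad\Longrightarrow\quad\|S_{\rm next}-N_{F_1}\|\le\varepsilon/2+K\eta_0.$$

The matrices between the two cuts differ from their unperturbed values by at most $K(\varepsilon+\eta_0)$.

Choose $\varepsilon$ and then $\eta_0$ so that $K\eta_0\le\varepsilon/2$ and $K(\varepsilon+\eta_0)\le\delta$. By Lemma 2, $T_r$ is continuous at every matrix that it meets before the first cut. Decreasing $\eta_0$ therefore makes the error at most $\min(\varepsilon,\delta)$ up to that cut. Induction over the cuts completes the proof. ∎

*Proof of (ii).* Changing the features and rewards by at most $\eta$ changes each trace by at most $\eta/(1-\gamma\lambda)$. It therefore changes each $M_t$ and each $z_tR_{t+1}$ by $O(\eta)$, uniformly in time.

For small $\eta$, Lemma 5 keeps $S_t$ bounded. It also keeps $\|S_t^\top b\|$ bounded away from zero at truncation times after the first transfer. Equation (5) acquires an additional error $O(\eta t)$. For sufficiently small $\eta$, inequality (6) again gives linear growth. ∎

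## B Proof of Theorem 2

We first note that

$$B\in\mathcal P_r(A)\iff \operatorname{rank}B\le r,\quad B^\top(A-B)=0,\quad (A-B)B^\top=0.\tag{7}$$

Indeed, the two orthogonality conditions say that SVDs of $B$ and $A-B$ combine into an SVD of $A$. On $\mathcal P_r(A)$, the function $\|B-A\|_F^2$ takes only finitely many values, each a sum of squared singular values of $A$. Call these values *critical*.

**Rescaled limits.** Let $K=\sup_t\|M_t\|_F$, and let $D_t=S_t+M_t-S_{t+1}$ be the discarded part. The output of the previous truncation, or $S_0$, is a competitor of rank at most $r$. Hence $\|D_t\|_F\le kK$. Also,

$$S_{t+1}^\top D_t=0,\qquad D_tS_{t+1}^\top=0.\tag{8}$$

The increments of $S_t$ are bounded. By the Arzelà–Ascoli theorem, every sequence $n\to\infty$ has a subsequence along which $S_{\lfloor nu\rfloor}/n$ converges uniformly on $[1,2]$ to a Lipschitz curve $X(u)$. This curve has rank at most $r$. Along the same subsequence, $\frac1n\sum_{t<\lfloor nu\rfloor}D_t$ converges to $Y(u)=uA-X(u)$.

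Sum the first identity in (8) between times $nu$ and $nu'$, divide by $n^2$, and pass to the limit. This gives

$$X(u)^\top\bigl(Y(u')-Y(u)\bigr)=O\bigl((u'-u)^2\bigr).$$

The second identity is treated in the same way. So, wherever $X$ is differentiable, the matrix $D=A-X'$ satisfies

$$X^\top D=0,\qquad DX^\top=0.\tag{9}$$

**Decrease of the error.** For each $j$, the set $\{u:\operatorname{rank}X(u)=j\}$ has at most countably many isolated points. At any other point of this set where $X$ is differentiable, $X'$ is a limit of difference quotients within the manifold of rank-$j$ matrices. It is therefore tangent to that manifold, so $X'=XC_1+C_2X$ for some matrices $C_1,C_2$. By (9), $\langle D,X'\rangle=\langle D,X\rangle=0$ for almost every $u$.

Put $B(u)=X(u)/u$. Then $A-B=uB'+D$ and $\langle D,B'\rangle=0$. Consequently,

$$\frac{d}{du}\|B-A\|_F^2=-2u\|B'\|_F^2\qquad\text{almost everywhere.}\tag{10}$$

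If $\|B-A\|_F$ is constant on an interval, then $B$ is constant there and $D=A-B$. By (7) and (9), this constant belongs to $\mathcal P_r(A)$.

**Convergence.** Let $e_t=\|\hat A_t-A\|_F^2$. Both $\hat A_t$ and $e_t$ have increments of size $O(1/t)$.

Suppose that $e_t$ does not converge. Choose $\liminf e_t<a<a'<\limsup e_t$ with $a$ not critical. There are arbitrarily large $n<n'$ with $e_n\le a$, $e_{n'}\ge a'$, and $e_t>a$ for $n<t\le n'$. The bound on the increments gives $e_n\to a$, and $n'\ge(1+\varepsilon)n$ for a fixed $\varepsilon\in(0,1]$.

A rescaled limit along these $n$ has squared error $a$ at $u=1$, and at least $a$ on $[1,1+\varepsilon]$. By (10), the error is constant on this interval. So $a$ is critical, which is a contradiction.

Thus $e_t$ converges, and every rescaled limit has constant error. Every limit point of $\hat A_t$ is $B(1)$ for some rescaled limit, and so belongs to $\mathcal P_r(A)$. Since $\hat A_t$ is bounded, the first claim follows.

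If the nonzero singular values are distinct, then $\mathcal P_r(A)$ is finite. The increments of $\hat A_t$ tend to zero, so it converges to a single element. ∎

## C Proofs of the corollaries

*Proof of Corollary 1.* In Section A.5, use the union of the two lists of bursts supplied by Lemma 4 for $A$ and $A'$. Use the same frames for both systems, and the same sufficiently large $\mu$ and $n$. Only the coefficients $a_j$ differ, so the two processes have the same Markov chain and the same final scaling.

Run both along the same state path. At the truncation following the last burst of the $\ell$th pass, both have

$$S_t=N_{F_0},\qquad tb_t=\ell(L+\tfrac12)\,b.$$

Any function of $(t,S_t,b_t)$ therefore takes the same value on both processes infinitely often. It cannot converge to two different solutions. ∎

*Proof of Corollary 2.* The matrix $\hat A_t/\beta$ follows (1) with $M_t$ replaced by $M_t-\hat A_t$. While $\hat A_t/\beta$ is within $\delta$ of the unperturbed run, this changes the update by $O(\beta)$. By Lemma 5 and induction on $t$, it stays within $\delta$ for all time when $\beta$ is small.

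Within one pass, the averaging weights vary by a factor $1+O(\beta)$. A pass that ended $j$ steps ago therefore contributes

$$\beta(1-\beta)^j\bigl((L+\tfrac12)b+O(\beta)\bigr)$$

to $b_t$. The unfinished pass contributes $O(\beta)$. Passes have length at most $L+1$, so for $t\ge1/\beta$ the factors $\beta(1-\beta)^j$ sum to a number between a fixed positive constant and $1$.

Hence $b_t=\xi_tb+O(\beta)$, with $\xi_t$ bounded below by a positive constant. Apply (6) to $w_t=\beta^{-1}(\hat A_t/\beta)^\dagger b_t$. ∎

*Proof of Corollary 3.* Write $B=\sum_{i\in I}\sigma_iv_iv_i^\top$, where the $v_i$ are orthonormal eigenvectors of $A$. Let $r'=r-|I|$, and let $W$ be the orthogonal complement of $\{v_i:i\in I\}$. Then $\dim W\ge6r'$.

If $r'\ge1$, build the pass of Section A.5 inside $W$, with rank $r'$ and target matrix $A|_W$. This is allowed by Remark 1, using any nonzero $b\in W$. Take $\mu$ so large that $\mu\sigma_i>2\rho$ for all $i\in I$. Begin each pass with one-vector bursts whose updates are $\mu\sigma_iv_iv_i^\top$, for $i\in I$. These directions exceed every singular value in the $W$ block, so they are never dropped. The remaining $r'$ directions evolve as before and stay bounded.

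If $r'=0$, begin with the same bursts, for any $\mu>0$. Then supply $\mu A|_W$ through one-vector bursts in $W$, each with norm less than $\mu\min_{i\in I}\sigma_i$. All of these are discarded.

In either case a pass sums to $\mu A$, and $S_t=n_t\mu B+O(1)$. After the final scaling, the LSTD matrix is $A$ and $S_t=n_t(L+\frac12)B+O(1)$. Since $n_t/t\to1/(L+\frac12)$ almost surely, $\hat A_t\to B$. ∎
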